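# Sharp Rates and Unconditional Inference for Network Synthesis Weights with Fitted Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive synthesis measures the contribution of communities, geometry and degrees to a network by regressing its edges on the clipped log-odds of fitted agents. On $n$ nodes at density $\rho$, the weights are known to be estimable at the dyadic rate $(n^2\rho)^{-1/2}$ if the fitted agents are treated as fixed. We find the rate for the weights of the error-free agents when the geometry and degree agents must be learned from the same graph. For a clip of smoothness $s\ge1$, the minimax rate is
$$(n^2\rho)^{-1/2}+\{n\min(1,\rho\log n)\}^{-s/2}$$
throughout the sparse regime $n\rho\gtrsim\log n$. No agent need be correct, and the edge-probability matrix need not have low rank. When the second term is negligible, our estimator is unconditionally normal, attains the Cramér–Rao bound, and gives valid intervals for the weights of all three agents. The usual hard clip has $s=1$, and the dyadic rate is then unattainable at every sparse density. A sufficiently smooth clip restores it at polylogarithmic degree.

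**Keywords:** predictive synthesis; sparse networks; non-smooth functionals; bias correction; minimax rate.

## 1 Introduction

Block structure, latent geometry and degree heterogeneity offer competing accounts of an observed network. Papamichalis, Ruane and Papamichalis (2026), henceforth PRP, turn each account into an agent that proposes edge probabilities. They combine the agents by logistic regression and interpret the coefficients as mechanism weights. Their Theorem 1 shows that one graph estimates these weights at rate $N^{-1/2}$, with a normal limit, conditionally on the fitted agents. Here $N=n^2\rho$ is the order of the edge count.

The conditional target depends on the noise in the fits. The target that depends only on the edge probabilities is the *oracle* weight, defined with error-free agents. For this target their theorem gives the error $O_p(N^{-1/2}+a_n)$, where $a_n$ is the agents' error. For the geometry and degree agents, $a_n$ is $\Delta^{-1/2}$ up to logarithms, where $\Delta=n\rho$ is the order of the degrees. Their oracle-centered limit needs $\sqrt N a_n\to0$, and their cross-fold limit (Theorem 1c) needs $\sqrt N a_n^2\to0$. As they point out, even the weaker condition fails for these two agents whenever $\rho\to0$.

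Two questions remain. How accurately can the oracle weights be estimated? When do they admit confidence intervals of dyadic length? Both answers turn on the clip that keeps the agents on the sparse scale. The clip cannot be ignored, because a low-rank approximation of a positive matrix can have entries near or below zero.

The nearest work is Papamichalis and Ruane (2026). They reach the dyadic rate for a least-squares synthesis by a cross-fold correction of the Gram matrix, under conditions on the expansion of the fitted kernels. That criterion is quadratic in the kernels and involves neither a logit nor a clip. Bias from estimated node-level quantities is also studied by Hughes (2022) and Bonhomme, Jochmans and Weidner (2024) for fixed effects, by Cai (2022) for centrality regressors, and by Xie and Zhang (2024) for eigenvectors of a low-rank mean. General higher-order corrections are developed by Koltchinskii and Zhilova (2021) and Chang and Kuchibhotla (2026). A correction of order $s$ around a pilot with error $\Delta^{-1/2}$ has a remainder of order $\Delta^{-s/2}$. We show that the optimal remainder is smaller by a factor of up to $(\log n)^{s/2}$.

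Logarithmic gains of this kind are known for additive functionals of independent coordinates (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011; Wu and Yang, 2016; Collier and Comminges, 2019). We borrow the moment-matching lower bound from that literature. Unbiased estimation of a band-limited approximation is due, in the Gaussian model, to Kolmogorov, and was developed by Zhou and Li (2019). We also use edge splitting (Chen, Roch, Rohe and Yu, 2021), noisy power iteration (Hardt and Price, 2014), and the Nyström formula (Williams and Seeger, 2001).

The synthesis score is not additive in independent coordinates, since the geometry agent depends on the whole matrix through its eigenvectors. We overcome this in two steps. First, power iteration on fresh edges reduces the geometry agent to a function of weighted degrees, with an error of dyadic order. Second, a product of differential operators, one for each adjacent edge, estimates the resulting score with almost no bias.

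Theorem 1 gives the minimax rate, including its logarithmic factor. Theorem 2 gives an efficient unconditional limit and valid intervals. Corollary 3 locates the density at which the dyadic rate becomes attainable. Proofs are in the Supplement.

## 2 Networks and mechanism agents

We observe one undirected graph. Its edges $A_e$, indexed by dyads $e=\{i,j\}$, are independent Bernoulli variables with means $p_e=\rho M_e$. The matrix $M$ is symmetric with zero diagonal. As in PRP, the scale $\rho=\rho_n$ is a given offset. Put $T=M/n$.

For matrices with $n$ rows, write $\langle V,W\rangle=V^\top W/n$ and $\|V\|^2=\operatorname{tr}\langle V,V\rangle$, and let $\|V\|_\infty$ be the largest row norm. Order the eigenvalues $\lambda_k$ of $T$ by decreasing magnitude. Let $TU=U\Lambda$ with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ and $\langle U,U\rangle=I_r$. The oracle agents propose probabilities $\rho m^{(1)},\rho m^{(2)},\rho m^{(3)}$.

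- **SBM (community).** Given labels $\tau_i\in\{1,\dots,K\}$, $m^{(1)}_{ij}$ is the average of $M$ over dyads with labels $\{\tau_i,\tau_j\}$.
- **GRDPG (geometry).** $m^{(2)}=U\Lambda U^\top$ is the rank-$r$ truncation of $M$.
- **Chung–Lu (degree).** $m^{(3)}_{ij}=(T\mathbf 1)_i(T\mathbf 1)_j/\langle\mathbf 1,T\mathbf 1\rangle$.

A *clip* is a fixed function $\chi:\mathbb R\to[\epsilon,1/\epsilon]$. PRP use the hard clip $\chi(t)=\min\{\max(t,\epsilon),1/\epsilon\}$. With $\sigma$ the logistic function and $m\in\mathbb R^3$, set
$$u(t)=\operatorname{logit}\{\rho\chi(t)\}-\log\rho,\qquad z(m)=\big(1,u(m^{(1)}),u(m^{(2)}),u(m^{(3)})\big)^\top,$$
$$q(\beta,m)=\sigma\{\log\rho+\beta^\top z(m)\}.$$
The oracle weight $\beta^\circ=\beta^\circ(M)$ is the Kullback–Leibler projection of the edge law on this family. It is the zero of
$$\Psi(\beta)=n^{-2}\sum_{i\ne j}z(m_{ij})\{M_{ij}-q(\beta,m_{ij})/\rho\}.\tag{1}$$

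## 3 Debiased synthesis

**Agents as functions of weighted degrees.** For a symmetric matrix $S$ and an $n\times r$ *sketch* $W$, put
$$X(S,W)=S[\mathbf 1,W],\qquad \Gamma(S,W)=(\mu,\bar\delta,G).$$
Here $\mu$ collects the block averages of $nS$, $\bar\delta=\langle\mathbf 1,S\mathbf 1\rangle$, and $G=\langle W,SW\rangle$. For $x=(x_0,x')$ and $y=(y_0,y')$ in $\mathbb R^{1+r}$, define
$$h_{ij}(x,y;\Gamma)=\big(\mu_{\tau_i\tau_j},\ x'^\top G^{-1}y',\ x_0y_0/\bar\delta\big).$$
If $S=T$ and $W$ has the same column space as $U$, then
$$m_{ij}=h_{ij}(X_i,X_j;\Gamma).\tag{2}$$
For any $S$ and $W$, the right side is unchanged when $W$ is replaced by $WR$ with $R$ invertible.

**Tuning.** The constants $c_0,C_0$ are those of Assumption 3 below. Put $\Theta=[-C_0-1,C_0+1]^4$, $C_1=1+2C_0/c_0$ and $L=\lceil\sqrt\Delta/\log\Delta\rceil$.

Let $k_\ell=L+1-\ell$. Take $\pi_0=\pi_{L+1}=\pi_{L+2}=1/4$. For $1\le\ell\le L$, take $\pi_\ell$ proportional to $k_\ell^{-2}+L^{-1}$, with sum $1/4$. The default bandwidth is
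$$\Omega=\{c_1n\min(1,\rho\log n)\}^{1/2},\tag{3}$$
where $c_1\in(0,1]$ is a small constant depending only on $c_0,C_0,r$.

Let $f^\Omega$ be the function whose Fourier transform is that of $f$ multiplied by $\varphi(\cdot/\Omega)$. Here $\varphi$ is smooth and even, equals one on the ball of radius $1/2$, and is supported in the unit ball. Finally, $\zeta$ is a smooth compactly supported function on $\mathbb R^{1+r}$ that equals one on the ball of radius $4C_0$.

> **Procedure.**
>
> 1. *Split.* Give each edge an independent color $\ell\in\{0,\dots,L+2\}$ with probability $\pi_\ell$. Let $A^\ell$ be the graph of color $\ell$, and $\hat T_\ell=A^\ell/(\pi_\ell\Delta)$.
>
> 2. *Sketch.* Let $Y_0$ hold the $r$ leading eigenvectors of $\hat T_0$, normalized like $U$. For $1\le\ell\le L$, let $Y_\ell=\hat T_\ell W_{\ell-1}$. In each case project the rows of $Y_\ell$ onto the ball of radius $C_1$, and then set $W_\ell=Y_\ell\langle Y_\ell,Y_\ell\rangle^{-1/2}$. If $\lambda_{\min}\langle Y_\ell,Y_\ell\rangle<c_0^2/4$, set $W_\ell=W_{\ell-1}$ instead. The fallback $W_{-1}$ is a fixed orthonormal matrix with bounded rows.
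>
> 3. *Global summaries.* Put $\hat\Gamma=\Gamma(\hat T_{L+1},W_L)$. Return $\tilde\beta=0$ unless its components satisfy $\bar\delta\ge c_0/2$ and $\|G^{-1}\|_{\rm op}\le4/c_0$.
>
> 4. *Score.* With $h_{ij}=h_{ij}(x,y;\hat\Gamma)$, put $f_{ij}=z(h_{ij})\zeta(x)\zeta(y)$ and $g_{ij}=f_{ij}\,q(\beta,h_{ij})/\rho$. Write $\hat T=\hat T_{L+2}$, and let $w_k$ be the rows of $[\mathbf 1,W_L]$. Set
> $$\hat f_{ij}=\Big[\prod_{k\ne i,j}(1+\hat T_{ik}\,w_k\cdot\nabla_x)(1+\hat T_{jk}\,w_k\cdot\nabla_y)f_{ij}^\Omega\Big](0,0),$$
> and define $\hat g_{ij}$ in the same way. Let $\tilde\beta$ minimize over $\Theta$ the norm of
> $$\hat\Psi(\beta)=n^{-2}\sum_{i\ne j}\{n\hat T_{ij}\hat f_{ij}-\hat g_{ij}(\beta)\}.$$
>
> 5. *Aggregate.* Repeat with $B_n\to\infty$ independent colorings. Let $\hat\beta$ be the coordinatewise median of the results.

**Intervals.** Divide the edges by fair coin flips into two graphs $A^\pm$. Run the procedure on each, doubling every $\hat T_\ell$, to obtain $\hat\beta^\pm$. For a contrast $v$, let $\hat c_\alpha$ be the empirical $1-\alpha$ quantile of $|v^\top(\hat\beta^+-\hat\beta^-)|/2$ over $B_n$ independent divisions. The interval is $v^\top\hat\beta\pm\hat c_\alpha$. Taking medians over splits (Chernozhukov et al., 2018) and half-sampling (McCarthy, 1969) are established devices.

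## 4 Theory

The integers $K$ and $r$ and the constants $0<c_0\le1\le C_0$ are fixed.

**Assumption 1 (Sparsity).** $\rho\to0$ and $\liminf\Delta/\log n>0$.

**Assumption 2 (Clip).** For some $s\ge1$, $\chi\in C^s$. That is, its derivatives up to order $\lceil s\rceil-1$ are bounded, and the last of them is Hölder with exponent $s+1-\lceil s\rceil$.

**Assumption 3 (Design).** The matrix and the known labels belong to the class $\mathcal M_n$ defined by the following conditions.

- The off-diagonal entries of $M$ lie in $[c_0,C_0]$.
- Each block has at least $c_0n$ nodes.
- $|\lambda_r|-|\lambda_{r+1}|\ge c_0$.
- $n^{-2}\sum_{i\ne j}z(m_{ij})z(m_{ij})^\top\succeq c_0I$.
- $\beta^\circ\in[-C_0,C_0]^4$.

The eigengap makes the oracle geometry agent well defined. The remaining eigenvalues may be as large in order as the leading ones. The fourth condition excludes aliasing.

We say that $\chi$ has a *corner of order $s$* if, for some $t_0\in(0,1)$ and $\kappa,\eta_0>0$,
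$$\chi(t)=t+\kappa(t_0-t)_+^s\qquad\text{on }[t_0-\eta_0,2].$$
The hard clip with $\epsilon\le1/2$ satisfies Assumption 2 with $s=1$ and has a corner of order one.

### 4.1 The minimax rate

Put
$$r_n=N^{-1/2}+\{n\min(1,\rho\log n)\}^{-s/2}.$$

**Theorem 1 (Single-snapshot rate with fitted agents).** *Let Assumptions 1–3 hold.*

*(a) **(Achievability.)** With bandwidth (3), $|\hat\beta-\beta^\circ|=O_p(r_n)$ uniformly over $\mathcal M_n$.*

*(b) **(Impossibility.)** Suppose $\chi$ has a corner of order $s$. Take $K=2$, $r=3$, $c_0$ small enough and $C_0$ large enough. Then, for some $c>0$,*
$$\liminf_n\ \inf_{\check\beta}\ \sup_{\mathcal M_n}\ \mathbb P\big(|\check\beta-\beta^\circ|\ge cr_n\big)\ge\tfrac13,$$
*where the infimum is over all estimators, including randomized ones.*

The theorem replaces the term $a_n$ in the oracle-centered bound of PRP by its optimal value. The rate is equivalent to
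$$N^{-1/2}+(\Delta\log n)^{-s/2}+n^{-s/2}.$$
The first term is sampling error. The second is the price of node-level estimation. The third arises because independent perturbations of the $p_e$ are invisible in one graph, yet move the geometry agent by $n^{-1/2}$.

### 4.2 An efficient unconditional limit

A function is *Gevrey of order $\varsigma>1$* if its derivatives of order $k$ are bounded by $C^{k+1}k!^{\varsigma}$ for all $k$. Such a clip can equal the identity on one interval and be constant outside a slightly larger one.

**Theorem 2 (Unconditional inference for all agents).** *Let Assumptions 1–3 hold, together with one of the following conditions.*

*(i) The bandwidth is (3), and $\{n\min(1,\rho\log n)\}^{-s/2}=o(N^{-1/2})$.*

*(ii) The functions $\chi$ and $\zeta$ are Gevrey of order $\varsigma$, the bandwidth is $\Omega=\sqrt\Delta$, and $\Delta/(\log n)^{2\varsigma}\to\infty$.*

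*Put $\psi_e=N\,\partial\beta^\circ/\partial p_e$ and $\Sigma_n=N^{-1}\sum_ep_e(1-p_e)\psi_e\psi_e^\top$.*

*(a) **(Linear representation.)** The $\psi_e$ are uniformly bounded and, uniformly over $\mathcal M_n$,*
$$\sqrt N(\hat\beta-\beta^\circ)=N^{-1/2}\sum_e\psi_e(A_e-p_e)+o_p(1).$$

*(b) **(Normality and coverage.)** Along any sequence in $\mathcal M_n$ with $\liminf v^\top\Sigma_nv>0$,*
$$\frac{\sqrt N\,v^\top(\hat\beta-\beta^\circ)}{(v^\top\Sigma_nv)^{1/2}}\Rightarrow\mathcal N(0,1),$$
*and the coverage of $v^\top\hat\beta\pm\hat c_\alpha$ tends to $1-\alpha$.*

The matrix $\Sigma_n/N$ is the Cramér–Rao bound for $\beta^\circ$ when every $p_e$ is unknown. The splitting therefore costs nothing to first order. The derivative $\psi_e$ includes the effect of $p_e$ on the agents, which a conditional sandwich omits.

### 4.3 When the dyadic rate is attainable

**Corollary 3 (Thresholds).** *Parts (a) and (b) refer to the setting of Theorem 1(b).*

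*(a) **(Rough clips.)** If $1\le s<2$, the dyadic rate is unattainable for every density sequence allowed by Assumption 1. For the hard clip and $\rho\le1/\log n$, the minimax rate is $(\Delta\log n)^{-1/2}$.*

*(b) **(Smoother clips.)** If $s\ge2$, the dyadic rate is attainable if and only if*
$$\Delta\gtrsim\{n/(\log n)^s\}^{1/(s-1)}.$$
*Theorem 2 applies when the ratio of the two sides diverges. For $s=2$ the threshold is $\rho\asymp(\log n)^{-2}$.*

*(c) **(Agents away from the corners.)** Let Assumptions 1 and 3 hold for the hard clip. Suppose every oracle agent value is at distance at least a fixed $\eta>0$ from $\epsilon$ and $1/\epsilon$, and $\Delta\ge(\log n)^{2+\eta}$. Then the conclusions of Theorem 2 hold for the procedure run with a suitably mollified clip and $\Omega=\sqrt\Delta$.*

**Remark 1 (Labels).** If the labels are recovered exactly with probability tending to one, the upper bounds also hold with estimated labels, since the two procedures then agree with probability tending to one. PRP impose the same condition for their unconditional community interval.

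## 5 Discussion and limitations

The smoothness of the clip determines what one graph can reveal about the oracle weights. With the hard clip, the node-level error $\Delta^{-1/2}$ can be reduced by a factor $\sqrt{\log n}$ at most. With a Gevrey clip, all three weights admit efficient intervals at polylogarithmic degree. Smoothing the clip changes the target only through agent values near a corner.

The results assume independent edges, a given scale $\rho$, and known constants $c_0,C_0$. The lower bound is a worst-case statement, proved for two blocks and rank three. For Gevrey clips we do not settle the range of degrees between $\log n$ and $(\log n)^{2\varsigma}$. We have not studied the finite-sample behavior of the procedure, the Adamic–Adar agent, or the dynamic filter.

# Supplementary Material

Section S1 analyzes the sketch and Section S2 the score. Section S3 proves Theorem 1(a), Section S4 proves Theorem 2, Section S5 proves Theorem 1(b), and Section S6 proves Corollary 3.

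**Notation.** Constants $c,C$ may change between lines and do not depend on $n$ or $M$. In Sections S1–S4 we fix an arbitrary sequence in $\mathcal M_n$, which gives uniformity. Let $\Pi_\perp$ project onto the orthogonal complement of $U$. Put $T_\perp=\Pi_\perp T$, $\gamma=1-c_0/(2C_0)$, and
$$\varepsilon_n=(N\Delta)^{-1/2}+n^{-1}+\exp(-c\sqrt\Delta/\log\Delta).$$

## S1 Edge splitting and the sketch

We use two facts about a symmetric matrix $E$ with zero diagonal and independent centered entries of variance at most $v$. First, for fixed matrices $a,b$ with a bounded number of columns,
$$\mathbb E\|Ea\|^2\le nv\|a\|^2,\qquad \mathbb E|\langle a,Eb\rangle|^2\le2v\|a\|^2\|b\|^2,\qquad \mathbb E\|TEa\|^2\le Cv\|a\|^2.\tag{S1}$$
The first two bounds are variance computations. The third follows from the second because $(Ty)_i=\langle M_{i\cdot},y\rangle$.

Second, if the entries are bounded by $\sigma_*$, then
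$$\mathbb P(\|E\|_{\rm op}>C\sqrt{nv}+t)\le n\exp\{-t^2/(C\sigma_*^2)\}\tag{S2}$$
(Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13).

Let $\mathcal F_\ell=\sigma(A^0,\dots,A^\ell)$. Given $\mathcal F_{\ell-1}$, the entries of $A^\ell$ are independent Bernoulli variables. The conditional mean of $\hat T_\ell$ is $T_\ell=T-D_\ell$, where
$$D_{\ell,e}=T_e\,\frac{\bar A_e-\bar\pi p_e}{1-\bar\pi p_e},\qquad \bar A=\sum_{j<\ell}A^j,\qquad\bar\pi=\sum_{j<\ell}\pi_j.$$
For large $n$ we have $0\le T_{\ell,e}\le2C_0/n$. Put
$$E_\ell=\hat T_\ell-T_\ell,\qquad \mathcal E_\ell=\hat T_\ell-T=E_\ell-D_\ell.$$
Bound (S1) applies to $\mathcal E_\ell$, and conditionally to $E_\ell$, with $v=C/(\pi_\ell N)$. It applies to $D_\ell$ with $v=C\rho/n^2$. By (S2) and Assumption 1, with probability tending to one,
$$\|\mathcal E_0\|_{\rm op}\le C\Delta^{-1/2},\qquad \|D_\ell\|_{\rm op}\le C\sqrt{\rho/n}\quad\text{for all }\ell\le L+2.\tag{S3}$$

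**Lemma S1 (Sketch).** *With probability tending to one, $W_L=(U+Z)R$, where $\langle U,Z\rangle=0$ and the singular values of $R$ lie in $[0.9,1]$. Moreover $\|Z\|=O_p(\Delta^{-1/2})$ and*
$$\Big\|TZ-\sum_{\ell=1}^LT_\perp^{k_\ell}\mathcal E_\ell U\Lambda^{-k_\ell}\Big\|=O_p(\varepsilon_n).$$
*In particular, $\|TZ\|=O_p(N^{-1/2}+\varepsilon_n)$.*

**Proof.** By construction every $W_\ell$ is orthonormal with $\|W_\ell\|_\infty\le C$. Also $\pi_\ell\ge(k_\ell^{-2}+L^{-1})/12$ for $1\le\ell\le L$. Bessel's inequality gives $\|T_\ell W_{\ell-1}\|_\infty\le2C_0$ and $\|U\|_\infty\le C_0/c_0$.

*Noise in one step.* Let $t_\ell$ be the change made by projecting the rows at step $\ell\ge1$. Its $i$th row has norm at most $(|(E_\ell W_{\ell-1})_i|-1)_+$. Bernstein's inequality gives
$$\mathbb P(|(E_\ell W_{\ell-1})_i|>t)\le2re^{-c\pi_\ell\Delta t}\qquad(t\ge1).$$
Hence $\mathbb E\|t_\ell\|^2\le Ce^{-c\pi_\ell\Delta}\le C\varepsilon_n^2$. Put
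$$V_\ell=Y_\ell-TW_{\ell-1}=(E_\ell-D_\ell)W_{\ell-1}+t_\ell.$$

Fix a small $\eta>0$. Let $\mathcal G_\ell\in\mathcal F_\ell$ be the event that (S3) holds for $\mathcal E_0,D_1,\dots,D_{\ell+1}$ and that $\|V_j\|\le\eta$ for $1\le j\le\ell$. Then
$$\mathbb E[\|V_\ell\|^2;\mathcal G_{\ell-1}]\le C/(\pi_\ell\Delta)\le C\min(k_\ell^2,L)/\Delta.\tag{S4}$$
Since $L^2/\Delta\to0$, Markov's inequality gives $\mathbb P(\mathcal G_L)\to1$.

*Contraction.* We show by induction that, on $\mathcal G_\ell$, $W_\ell=(U+Z_\ell)R_\ell$ with $\langle U,Z_\ell\rangle=0$ and $\|Z_\ell\|\le0.1$. Orthonormality then places the singular values of $R_\ell$ in $[0.9,1]$.

By the Davis–Kahan theorem, the initial eigenvectors are within $C\Delta^{-1/2}$ of $UO$ for some orthogonal $O$. Projecting the rows does not increase this distance. So $\|Z_0\|\le C\Delta^{-1/2}$.

For $\ell\ge1$, put $\Xi_\ell=V_\ell R_{\ell-1}^{-1}$. Then $Y_\ell=(U\Lambda+TZ_{\ell-1}+\Xi_\ell)R_{\ell-1}$. For small $\eta$, the singular values of $\langle U,Y_\ell\rangle$ are at least $c_0/2$, so the fallback is not used. Separating the components along and orthogonal to $U$ gives
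$$Z_\ell=(TZ_{\ell-1}+\Pi_\perp\Xi_\ell)(\Lambda+\langle U,\Xi_\ell\rangle)^{-1}.\tag{S5}$$
The eigengap yields $\|Z_\ell\|\le\gamma\|Z_{\ell-1}\|+C\|V_\ell\|$, which closes the induction for small $\eta$. With (S4) it also gives
$$\mathbb E[\|Z_\ell\|^2;\mathcal G_\ell]^{1/2}\le C\Delta^{-1/2}\sum_{j\le\ell}\gamma^{\ell-j}k_j\le Ck_\ell\Delta^{-1/2}.\tag{S6}$$

*Linearization.* On $\mathcal G_{\ell-1}$,
$$T(\Xi_\ell-\mathcal E_\ell U)=TE_\ell Z_{\ell-1}-TD_\ell Z_{\ell-1}+Tt_\ell R_{\ell-1}^{-1}.$$
By (S1), (S3) and (S6), the three terms have root mean square norms at most $Ck_\ell^2(N\Delta)^{-1/2}$, $Ck_\ell/n$ and $C\varepsilon_n$ on that event. The term $T\mathcal E_\ell U$ has root mean square norm at most $Ck_\ell N^{-1/2}$. Also $|\langle U,\Xi_\ell\rangle|=|\Lambda^{-1}\langle U,T\Xi_\ell\rangle|\le C\|T\Xi_\ell\|$.

Rearranging (S5),
$$TZ_\ell=T_\perp(TZ_{\ell-1})\Lambda^{-1}+T_\perp\mathcal E_\ell U\Lambda^{-1}+\{T_\perp(\Xi_\ell-\mathcal E_\ell U)-TZ_\ell\langle U,\Xi_\ell\rangle\}\Lambda^{-1}.$$
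By Cauchy–Schwarz, the last term has expected norm at most $Ck_\ell^3\varepsilon_n$ on $\mathcal G_\ell$. The map $Y\mapsto T_\perp Y\Lambda^{-1}$ has norm at most $\gamma$. Iterating gives the expansion, because $\sum_kk^3\gamma^k<\infty$ and $\gamma^L\le\varepsilon_n$. The final claim follows from (S1). ∎

## S2 The band-limited score

With $h_{ij}=h_{ij}(X_i,X_j;\Gamma)$, define
$$F(\beta;S,X,\Gamma)=n^{-2}\sum_{i\ne j}z(h_{ij})\{nS_{ij}-q(\beta,h_{ij})/\rho\}.$$
By (2), $\Psi(\beta)=F(\beta;T,X(T,U),\Gamma(T,U))$. Put
$$F^*(\beta;S)=F(\beta;S,X(S,W_L),\hat\Gamma),\qquad T^*=T_{L+2},\qquad \xi=E_{L+2}.$$
Let $b_\Omega$ be the supremum of $|f_{ij}-f_{ij}^\Omega|+|g_{ij}-g_{ij}^\Omega|$ over $i,j$, $(x,y)$ and $\beta\in\Theta$.

**Lemma S2 (Debiasing).** *Condition on $\mathcal F_{L+1}$, suppose Step 3 does not stop, and let $1\le\Omega\le\sqrt n$. Then $b_\Omega\le C\Omega^{-s}$ and, for each $\beta\in\Theta$,*
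$$\hat\Psi(\beta)=F^*(\beta;T^*)+n^{-1}\sum_e\hat\phi_e\xi_e+\mathrm{rem}.$$
*The $\hat\phi_e$ are $\mathcal F_{L+1}$-measurable and bounded by $C$, and*
$$(\mathbb E|\mathrm{rem}|^2)^{1/2}\le C\big\{b_\Omega+\Omega^{(2-s)_+}/n+(N\Delta)^{-1/2}+n^{-1/2}\Omega^{-s}e^{C\Omega^2/\Delta}\big\}.\tag{S7}$$
*If $s\ge2$, then $\hat\phi_e=n\,\partial F^*(\beta;T^*)/\partial S_e+O(\Omega^{-1}+\Omega/n)$ uniformly in $e$. The same bounds hold for the $\beta$-derivatives of any fixed order, with $C\Omega^{-s}$ in place of $b_\Omega$.*

**Proof.** We work with one coordinate of the score. The functions $f_{ij}$, $g_{ij}$ and their $\beta$-derivatives are bounded in $C^s$, uniformly in $\rho$. Let $f$ denote any of them. The rows of $X^*=X(T^*,W_L)$ have norm at most $3C_0$, so $\zeta=1$ near them.

*Derivative bounds.* The smoothing kernel has integral one and vanishing higher moments. Hence $\|f-f^\Omega\|_\infty\le C\Omega^{-s}$.

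Bernstein's inequality states that $\|v\cdot\nabla f\|_\infty\le\Omega|v|\,\|f\|_\infty$ for bounded functions with spectrum in the ball of radius $\Omega$ (Nikol'skii, 1975, Chapter 3). Write $\|D^mf\|$ for the supremum of the $m$th derivatives along unit directions. Then
$$\|D^mf^\Omega\|\le C\Omega^{(m-s)_+}\qquad\text{for all }m\ge0,\tag{S8}$$
with $C$ independent of $m$. For $m<\lceil s\rceil$ this is immediate. For $m=\lceil s\rceil$, put one derivative on the kernel and use the Hölder condition. For larger $m$, apply Bernstein's inequality.

*Expansion.* Let $\mathcal N_{ij}$ be the set of dyads that share exactly one node with $\{i,j\}$. Write $\partial_e=w_k\cdot\nabla_x$ for $e=\{i,k\}$ and $\partial_e=w_k\cdot\nabla_y$ for $e=\{j,k\}$. Substituting $\hat T_e=T^*_e+\xi_e$ gives
$$\hat f_{ij}=\sum_{J\subset\mathcal N_{ij}}c_{ij}(J)\,\xi_J,\qquad c_{ij}(J)=\Big[\prod_{e\in J}\partial_e\prod_{e\in\mathcal N_{ij}\setminus J}(1+T_e^*\partial_e)f_{ij}^\Omega\Big](0,0).$$
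The products $\xi_J=\prod_{e\in J}\xi_e$ are orthogonal, and $\mathbb E\xi_J^2\le(C/N)^{|J|}$.

Let $e^{t\partial_e}$ denote translation, which is an isometry in the supremum norm. Factor $1+T_e^*\partial_e=Q_e\,e^{T_e^*\partial_e}$. Differentiating $(1+t\partial_e)e^{-t\partial_e}$ in $t$ shows that
$$Q_e-I=-\int_0^{T_e^*}t\,\partial_e^2e^{-t\partial_e}\,dt.\tag{S9}$$
On functions with spectrum in the ball of radius $\Omega$, we thus have $\|Q_e\|\le1+C\Omega^2/n^2$. Since $\Omega^2\le n$, any product of at most $2n$ of these operators has norm at most $C$. All the operators commute, so (S8) gives
$$|c_{ij}(J)|\le C^{|J|+1}\Omega^{(|J|-s)_+}.\tag{S10}$$

*Mean.* For $J=\emptyset$, the translations move $(0,0)$ to within $C/n$ of $(X_i^*,X_j^*)$. Telescoping the product of the $Q_e$ and using (S9),
$$c_{ij}(\emptyset)=f_{ij}^\Omega(X_i^*,X_j^*)+O(\Omega^{(2-s)_+}/n).$$
The variable $\hat T_{ij}$ is independent of $\hat f_{ij}$. So $\mathbb E\hat\Psi$ differs from $F^*(\beta;T^*)$ by at most the first two terms of (S7).

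*Higher-order terms.* By (S10) and $|\mathcal N_{ij}|\le2n$,
$$\sum_{|J|=m}c_{ij}(J)^2\,\mathbb E\xi_J^2\le v_m:=C\,\frac{(C/\Delta)^m}{m!}\,\Omega^{2(m-s)_+}.$$
Write
$$\hat\Psi=n^{-2}\sum_{i\ne j}(nT_{ij}^*\hat f_{ij}-\hat g_{ij})+n^{-1}\sum_{i\ne j}\xi_{ij}\hat f_{ij}.$$

A nonempty $J$ is contained in $\mathcal N_{ij}$ for at most $4n$ ordered pairs $(i,j)$. By Cauchy–Schwarz, the part of degree $m\ge1$ in the first sum has variance at most $Cv_m/n$. In the second sum, a given monomial of degree $m+1$ arises from at most $2(m+1)$ pairs. That part has variance at most $C(m+1)v_m/N$.

Using $\Omega^{2(m-s)_+}\le1+\Omega^{2m-2s}$, the total variance in degrees two and higher is at most
$$\frac Cn\sum_{m\ge2}v_m+\frac CN\sum_{m\ge1}(m+1)v_m\le\frac C{N\Delta}+\frac Cn\,\Omega^{-2s}e^{C\Omega^2/\Delta}.$$
This proves (S7). The constant in the exponent depends only on $c_0,C_0,r$.

*Linear term.* With superscripts identifying the function, the coefficient at $e=\{k,l\}$ is
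$$\hat\phi_e=c^f_{kl}(\emptyset)+c^f_{lk}(\emptyset)+n^{-1}\sum_{(i,j):\,e\in\mathcal N_{ij}}\{nT_{ij}^*c^f_{ij}(\{e\})-c^g_{ij}(\{e\})\}.$$
It is bounded by (S10). If $s\ge2$, apply the argument for the mean to $\partial_ef^\Omega$. This gives $c_{ij}(\{e\})=\partial_ef_{ij}(X_i^*,X_j^*)+O(\Omega^{-1}+\Omega/n)$. The display then equals $n\,\partial F^*/\partial S_e$ up to the stated error. ∎

## S3 The upper bound (Theorem 1(a))

*Change of basis.* On the event of Lemma S1, put $\tilde W=U+Z$. Its rows are bounded. By the invariance noted after (2), $F^*$ is unchanged if $W_L$ is replaced by $\tilde W$ in both $X$ and $\hat\Gamma$. Write $X^\circ=X(T,U)$, $\Gamma^\circ=\Gamma(T,U)$ and $D=D_{L+2}$. Then
$$dX:=X(T^*,\tilde W)-X^\circ=[0,TZ]-D[\mathbf 1,\tilde W],$$
$$d\Gamma:=\Gamma(\hat T_{L+1},\tilde W)-\Gamma^\circ=\Gamma(\mathcal E_{L+1},U)+O_p(\varepsilon_n).$$

Only the $G$ component of the second line needs checking. First,
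$$\langle\tilde W,T\tilde W\rangle-\Lambda=\langle Z,TZ\rangle=O_p(\varepsilon_n)$$
by Lemma S1. Second, by (S1) and (S3), the terms of $\langle\tilde W,\mathcal E_{L+1}\tilde W\rangle$ that contain $Z$ are $O_p\{(N^{-1/2}+\sqrt{\rho/n})\|Z\|\}=O_p(\varepsilon_n)$. It follows that
$$\|dX\|+|d\Gamma|=O_p(n^{-1/2}+\varepsilon_n).\tag{S11}$$
In particular, the probability that Step 3 stops tends to zero.

*Expansion at the target.* Fix a coordinate of the score. Write the derivative of $F$ in $(X,\Gamma)$ at $(\beta^\circ;T,X^\circ,\Gamma^\circ)$ as
$$\operatorname{tr}\langle a,dX\rangle+b\cdot d\Gamma.$$
Here $a$ and $b$ are deterministic, with $\|a\|_\infty+|b|\le C$. Define $a^*,b^*$ in the same way with $T^*$ in place of $T$. When $s=1$, set all four to zero.

Taylor's theorem, Jensen's inequality and (S11) give
$$F^*(\beta^\circ;T^*)=F(\beta^\circ;T^*,X^\circ,\Gamma^\circ)+\operatorname{tr}\langle a^*,dX\rangle+b^*\cdot d\Gamma+O_p(n^{-(s\wedge2)/2}+\varepsilon_n).$$
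Three contributions of $D$ are $O_p(\varepsilon_n)$.

- Since $\Psi(\beta^\circ)=0$, the first term equals $-n^{-1}\sum_{i\ne j}D_{ij}z(m_{ij})=O_p(\sqrt\rho/n)$.
- Each $a_i^*-a_i$ is a linear form in the $i$th row of $D$ with bounded deterministic coefficients, and $b^*-b$ is an average of such forms. So $\|a^*-a\|+|b^*-b|=O_p(\sqrt{\rho/n})$. By (S11), we may replace $a^*,b^*$ by $a,b$.
- By (S1) and (S3), $\langle a,D[\mathbf 1,\tilde W]\rangle=O_p(\sqrt\rho/n+\sqrt{\rho/n}\,\|Z\|)=O_p(1/n)$.

Define linear maps on symmetric matrices with zero diagonal by
$$\mathcal L_\ell(\mathcal E)=\operatorname{tr}\langle a,[0,T_\perp^{k_\ell}\mathcal EU\Lambda^{-k_\ell}]\rangle\qquad(1\le\ell\le L),$$
$$\mathcal L_{L+1}(\mathcal E)=b\cdot\Gamma(\mathcal E,U),\qquad \mathcal L_{L+2}(\mathcal E)=n^{-1}\sum_{i\ne j}z(m_{ij})\mathcal E_{ij}+\operatorname{tr}\langle a,X(\mathcal E,U)\rangle.$$
Lemma S1 now gives
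$$F^*(\beta^\circ;T^*)=\sum_{\ell=1}^{L+1}\mathcal L_\ell(\mathcal E_\ell)+O_p(n^{-(s\wedge2)/2}+\varepsilon_n).\tag{S12}$$

Write $\mathcal L_\ell(\mathcal E)=n^{-1}\sum_e\phi_{\ell e}\mathcal E_e$. Since $\|Ty\|_\infty\le C_0\|y\|$, we have $|\phi_{\ell e}|\le C\gamma^{k_\ell}$ for $\ell\le L$. The last two sets of coefficients are bounded. Hence
$$\sum_\ell|\phi_{\ell e}|\le C,\qquad\max_\ell|\phi_{\ell e}|/\pi_\ell\le C.\tag{S13}$$
By independence across dyads, the sum in (S12) is $O_p(N^{-1/2})$. By (S1), so is the linear term in Lemma S2.

*The bandwidth.* Choose $c_1$ so that the exponential in (S7) is at most $n^{1/4}$. Since $\Omega^2\le n$, both $\Omega^{(2-s)_+}/n$ and $n^{-(s\wedge2)/2}$ are at most $\Omega^{-s}+1/n$. By Assumption 1, $\Omega\le C\Delta$, so the exponential term in $\varepsilon_n$ is $o(\Omega^{-s})$. Finally, $1/n$ and $(N\Delta)^{-1/2}$ are $o(N^{-1/2})$. Therefore
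$$\text{the remainders in (S7) and (S12) are }O_p(\Omega^{-s})+o_p(N^{-1/2}),\tag{S14}$$
and $\hat\Psi(\beta^\circ)=O_p(r_n)$.

*Inversion.* Apply Lemma S2 to the $\beta$-derivatives of orders one to four, and integrate the squared errors over $\Theta$. Sobolev's inequality in dimension four gives
$$\sup_\Theta|\partial_\beta\hat\Psi-\partial_\beta F^*(\cdot\,;T^*)|=o_p(1).$$
By (S11), the same holds with $\Psi$ in place of $F^*$.

Assumption 3 gives $-\partial_\beta\Psi\succeq cI$ on $\Theta$. So, with probability tending to one, $-\hat\Psi$ is strongly monotone, and
$$c|\tilde\beta-\beta^\circ|\le|\hat\Psi(\tilde\beta)|+|\hat\Psi(\beta^\circ)|\le2|\hat\Psi(\beta^\circ)|=O_p(r_n).$$
Thus $\tilde\beta$ is an interior minimizer with nonsingular Jacobian, and hence a zero of $\hat\Psi$. With $H=-\partial_\beta\Psi(\beta^\circ)$,
$$\tilde\beta-\beta^\circ=\{H+o_p(1)\}^{-1}\hat\Psi(\beta^\circ).\tag{S15}$$

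If one run has error above $Cr_n$ with probability at most $\alpha$, Markov's inequality shows that at least half of the runs do so with probability at most $2\alpha$. So the median is also within $O_p(r_n)$ of $\beta^\circ$. ∎

## S4 The unconditional limit (Theorem 2)

*Remainders.* Condition (i) forces $s\ge2$, by the calculation in Section S6. By (S14), all remainders are then $o_p(N^{-1/2})$.

Under (ii), use Lemma S2 and (S12) with $s=2$. Gevrey classes are closed under products and composition. A compactly supported Gevrey function has Fourier transform bounded by $C\exp(-c|\omega|^{1/\varsigma})$ (Rodino, 1993, Chapter 1). Hence
$$b_\Omega\le C\exp(-c\Delta^{1/(2\varsigma)})=o(1/n).$$
The exponential term in $\varepsilon_n$ is also $o(1/n)$, and the last term of (S7) is $O((N\Delta)^{-1/2})$. Again all remainders are $o_p(N^{-1/2})$, and (S15) holds as before.

*The last color.* Let $\tilde w_k$ be the rows of $[\mathbf 1,\tilde W]$. Let $\hat a$ be the gradient in $X$ at $(\beta^\circ;T^*,X^\circ+dX,\Gamma^\circ+d\Gamma)$, normalized like $a$. Then
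$$n\,\partial F^*/\partial S_{kl}=2z(h_{kl})+\hat a_k\cdot\tilde w_l+\hat a_l\cdot\tilde w_k.$$
Section S3 gives $\|\hat a-a\|=o_p(1)$ and $\|Z\|=o_p(1)$. With (S11) and Lemma S2, this yields $n^{-2}\sum_e|\hat\phi_e-\phi_{L+2,e}|^2=o_p(1)$.

A conditional variance bound lets us replace $\hat\phi_e$ by $\phi_{L+2,e}$ in the linear term, at a cost of $o_p(N^{-1/2})$. Replacing $\xi$ by $\mathcal E_{L+2}$ then costs $\mathcal L_{L+2}(D)=O_p(\sqrt\rho/n)$. Collect the coordinates of $\phi_{\ell e}$ into vectors and put $\phi_{0e}=0$. By (S12) and (S15),
$$\sqrt N(\tilde\beta-\beta^\circ)=N^{-1/2}\sum_e\sum_\ell H^{-1}\phi_{\ell e}(A_e^\ell/\pi_\ell-p_e)+o_p(1).\tag{S16}$$

*The influence function.* For small $t$, the leading invariant subspace of $T+t\mathcal E$ is spanned by $U+Z(t)$, where $\langle U,Z(t)\rangle=0$. The derivative $\dot Z$ at zero solves $\dot Z\Lambda-T_\perp\dot Z=\Pi_\perp\mathcal EU$. Therefore
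$$T\dot Z=\sum_{k\ge1}T_\perp^k\mathcal EU\Lambda^{-k}.$$
Representation (2) is exact for the sketch $U+Z(t)$, and $\langle\dot Z,TU\rangle=0$. The chain rule gives
$$n\,\partial\Psi(\beta^\circ)/\partial T_e=\sum_\ell\phi_{\ell e}+O(\gamma^L).$$
Since $p_e=\Delta T_e$, the implicit function theorem gives $\psi_e=H^{-1}\sum_\ell\phi_{\ell e}+O(\gamma^L)$. This is bounded by (S13).

*The median.* Let $\ell(e)$ be the color of $e$. Equation (S16) becomes
$$\sqrt N(\tilde\beta-\beta^\circ)=N^{-1/2}\sum_e\psi_e(A_e-p_e)+\mathsf G+o_p(1),$$
$$\mathsf G=N^{-1/2}\sum_eA_eH^{-1}\Big(\frac{\phi_{\ell(e),e}}{\pi_{\ell(e)}}-\sum_\ell\phi_{\ell e}\Big).$$
With probability tending to one, $A$ has at most $CN$ edges. Given such an $A$, each coordinate of $\mathsf G$ is a sum of independent centered terms of size $O(N^{-1/2})$, with bounded total variance.

Fix $t>0$. For large $n$, the conditional probability that this coordinate exceeds $t$ is at most $1/2-c_t$, for some $c_t>0$. This follows from Chebyshev's inequality if the variance is at most $t^2/4$, and from the Berry–Esseen theorem otherwise. The same bound holds below $-t$.

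The runs are conditionally independent. So the fraction of runs in either tail is at most $1/2-c_t+o_p(1)$. By Markov's inequality, the fraction whose $o_p(1)$ remainder exceeds $t$ in size is $o_p(1)$. With probability tending to one, the median is therefore within $2t$ of the first term. This proves (a). The normal limit in (b) follows from Lindeberg's theorem.

*Coverage.* Each of $A^\pm$ has independent edges with means $p_e/2$. After doubling, the matrices $\hat T_\ell$ again have mean $T$ and satisfy the bounds of Section S1 with different constants. We take $c_1$ small enough for this case too. The maps $\mathcal L_\ell$ are unchanged. The preceding proof gives
$$\sqrt N(\hat\beta^\pm-\beta^\circ)=N^{-1/2}\sum_e\psi_e(2A_e^\pm-p_e)+o_p(1).$$
Subtracting,
$$\tfrac12\sqrt N(\hat\beta^+-\hat\beta^-)=N^{-1/2}\sum_e\psi_e(A_e^+-A_e^-)+o_p(1).$$
Given $A$, the last sum is a Rademacher sum with covariance $N^{-1}\sum_eA_e\psi_e\psi_e^\top$. This equals $\Sigma_n+o_p(1)$ because $\rho\to0$. The conditional central limit theorem, the law of large numbers over divisions, and the same bound on the fraction of large remainders show that
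$$\sqrt N\,\hat c_\alpha/(v^\top\Sigma_nv)^{1/2}\to\Phi^{-1}(1-\alpha/2)$$
in probability, where $\Phi$ is the standard normal distribution function. This proves (b). ∎

## S5 The lower bound (Theorem 1(b))

We prove lower bounds of orders $N^{-1/2}$, $(\Delta\log n)^{-s/2}$ and $n^{-s/2}$. Each uses the following form of Le Cam's argument. Suppose that under two priors the values of $\beta^\circ$ lie, with probability tending to one, in sets more than $2\delta$ apart. Then every estimator has worst-case probability at least $(1-\mathrm{TV})/2-o(1)$ of an error of size $\delta$. Here TV is the total variation distance between the two mixture laws of $A$.

**The base design.** Partition the nodes into groups $I_0,I_+,I_-$, with $|I_\pm|=\lfloor n/3\rfloor$. The two blocks are $I_+$ and its complement. Put $d=1-t_0$ and $\mathbf b=\mathbf 1_{I_+}-\mathbf 1_{I_-}$.

For $y\in[-\eta,\eta]^{I_0}$, with $\eta$ small, let $\mathbf a_i=d+y_i$ on $I_0$ and $\mathbf a_i=0$ elsewhere. Set
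$$\bar M^y=\mathbf 1\mathbf 1^\top-\mathbf a\mathbf b^\top-\mathbf b\mathbf a^\top,\qquad M^y=\bar M^y-I.$$
The entries of $\bar M^y$ are $t_0-y_i$ on $I_0\times I_+$, $1+d+y_i$ on $I_0\times I_-$, the same on the transposed blocks, and one elsewhere.

The vectors $\mathbf 1,\mathbf a,\mathbf b$ have a well-conditioned Gram matrix. So $\bar M^y/n$ has rank three, with nonzero eigenvalues bounded away from zero. Subtracting $I$ does not change the eigenvectors, and hence $m^{(2)}=\bar M^y+O(1/n)$ entrywise. Since $\sum_j\mathbf b_j=0$, the block and degree agents depend on $y$ only through its average $\bar y$.

At $y=0$, up to $O(1/n)$, the block agent takes the values $1$ and $1\pm d/2$. The normalized degrees are $1$ on $I_0$ and $1\mp d/3$ on $I_\pm$. Both agents therefore take values in $(t_0,2)$, where $\chi$ is the identity.

The limiting features are linearly independent. On the pairs $(I_0,I_0)$, $(I_0,I_-)$ and $(I_-,I_-)$, the block feature is constant and the degree feature is an arithmetic progression with nonzero step. The geometry feature there is $0,\log(1+d),0$. So any linear relation has zero geometry coefficient, and then zero degree coefficient. The block feature is not constant over all dyads, so the other two coefficients vanish too.

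Let $\beta^*=(0,0,1,0)^\top$, so that $q(\beta^*,m)/\rho=\chi(m^{(2)})$. At $M^0$ we have $\Psi(\beta^*)=O(1/n)$.

Near $M^0$, the agents are Lipschitz in the norm $(n^{-2}\sum M_{ij}^2)^{1/2}$; for the geometry agent this follows from the Davis–Kahan theorem. Hence, for small $\eta$ and suitable $c_0,C_0$, every $M$ within $\eta$ of $M^0$ entrywise belongs to $\mathcal M_n$. For such $M$ and all $\beta$ with $|\beta-\beta^*|\le1$,
$$c|\Psi(\beta)|\le|\beta-\beta^\circ(M)|\le C|\Psi(\beta)|.\tag{S17}$$

**The term $N^{-1/2}$.** Take $y_i\equiv t\in[0,\eta]$. The intercept coordinate of $\Psi(\beta^*)$ is $-\frac29\kappa t^s+O(1/n)$. By (S17), $\beta^\circ$ moves by at least a constant between $t=0$ and $t=\eta$.

Divide $[0,\eta]$ into $\lceil C\sqrt N\rceil$ equal steps. On some step, $\beta^\circ$ moves by at least $cN^{-1/2}$. The Kullback–Leibler divergence across a step is at most a constant times $N$ times the squared step length. For large $C$, Pinsker's inequality gives $\mathrm{TV}\le1/4$, which proves this bound.

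**The term $(\Delta\log n)^{-s/2}$.** We may assume that this term exceeds $N^{-1/2}$. Put $k=\lceil\log n\rceil$ and $h=(c_2\log n/\Delta)^{1/2}$. By Assumption 1, we can choose $c_2$ so that $h$ is smaller than any given constant.

*Priors.* Let $E_k(f)$ be the best uniform approximation error of $f$ by polynomials of degree $k$ on $[-h,h]$. Jackson's theorem gives $E_k(f)\le C(h/k)^\alpha\|f\|_{C^\alpha}$ for $k\ge\alpha$. We also need the classical bound
$$E_k(y_+^s)\ge c(h/k)^s.\tag{S18}$$

To verify it, rescale to $h=1$ and put $\mathsf f(\theta)=(\cos\theta)_+^s$. Fix an integer $p>s$. The inverse theorem of trigonometric approximation (DeVore and Lorentz, 1993, Chapter 7) bounds the $p$th modulus of smoothness by
$$\omega_p(\mathsf f,1/m)\le Cm^{-p}\sum_{j=0}^m(j+1)^{p-1}E_j(y_+^s).$$
The left side is at least $\sin^s(1/m)$, as a difference with only one node in the support shows. Use Jackson's theorem for $j<k$ and monotonicity for $j\ge k$. This gives $cm^{-s}\le Cm^{-p}k^{p-s}+CE_k(y_+^s)$. Taking $m$ to be a large multiple of $k$ proves (S18).

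By duality (Lepski, Nemirovski and Spokoiny, 1999), there are two probability measures on $[-h,h]$ with equal moments up to order $k$ whose integrals of $y_+^s$ differ by $2E_k(y_+^s)$. Mix each, with equal weights, with the point mass at minus their common mean. We obtain centered laws $\nu_0,\nu_1$ with matching moments and
$$\int y_+^s\,d(\nu_1-\nu_0)\ge c(h/k)^s.\tag{S19}$$
Draw the $y_i$ independently from $\nu_0$ or from $\nu_1$.

*Indistinguishability.* The rows $(A_{ij})_{j\in I_+\cup I_-}$, for $i\in I_0$, are independent under each prior. All other edges have the same law under both. With $p_j$ the base probabilities, the likelihood ratio of one row against the base law is
$$\prod_j\Big\{1-y\,\rho\,\mathbf b_j\,\frac{A_{ij}-p_j}{p_j(1-p_j)}\Big\}.$$
Expand the product and integrate against $\nu_1-\nu_0$. The terms of degree at most $k$ vanish. By orthogonality, the second moment of the result is at most
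$$4\sum_{m>k}\frac{(C\Delta h^2)^m}{m!}\le4\sum_{m>k}(eCc_2)^m\le n^{-4}$$
for small $c_2$. Summing over rows gives $\mathrm{TV}\le1/n$.

*Concentration of the weights.* Let $\Psi^y$ be the score of $M^y$ with $m^{(2)}$ replaced by $\bar M^y$ and with the other two agents frozen at $y=0$. It has the form
$$\Psi^y(\beta)=\Psi_0(\beta)+|I_0|^{-1}\sum_{i\in I_0}\phi(y_i,\beta),$$
where $\phi$ collects the dyads between node $i$ and $I_+\cup I_-$. Let $\Psi^\nu$ be its expectation under the prior $\nu$. The Jacobian of $\Psi^\nu$ is uniformly definite near $\beta^*$, and $\Psi^\nu(\beta^*)=O(h^s)$. So $\Psi^\nu$ has a zero $\beta_\nu=\beta^*+O(h^s)$.

At $\beta_\nu$, every residual $M_{ij}-q/\rho$ in $\Psi^y$ is $O(h^s)$, and so are the block and degree weights. Hence $\Psi^y(\beta_\nu)=O_p(h^s/\sqrt n)$. Restoring the true agents changes the score by $O(h^s|\bar y|+1/n)$. By (S17),
$$\beta^\circ(M^y)=\beta_\nu+O_p(h^s/\sqrt n+1/n)=\beta_\nu+o_p\{(h/k)^s\}.$$

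*Separation.* At $\beta=\beta_{\nu_0}$, let $w_\pm(t)$ be $q/\rho$ on $I_0\times I_\pm$, viewed as a function of the clipped geometry value $t$. These functions are smooth, uniformly in $n$. They equal $t$ when $\beta=\beta^*$, so $w_+'(t_0)\ge1/2$. The intercept coordinate of $\phi$ is
$$\frac{2|I_0||I_+|}{n^2}\big\{2-w_+(t_0-y+\kappa y_+^s)-w_-(1+d+y)\big\}.$$

We claim that this equals $-\kappa_ny_+^s+\phi_1(y)$, with $\kappa_n\ge c$ and $\|\phi_1\|_{C^{s+1}}\le C$. Indeed, for $y>0$,
$$w_+(t_0-y+\kappa y^s)-w_+(t_0-y)-\kappa w_+'(t_0)y^s=y^{s+1}v_1(y,y^s)+y^{2s}v_2(y,y^s)$$
with $v_1,v_2$ smooth. Since $2s\ge s+1$, the $j$th derivative of the right side is $O(y^{s+1-j})$ for each fixed $j$. Its extension by zero to $y\le0$ therefore lies in $C^{s+1}$, which proves the claim.

By (S19), moment matching and Jackson's theorem,
$$|\Psi^{\nu_1}(\beta_{\nu_0})|=|\Psi^{\nu_1}(\beta_{\nu_0})-\Psi^{\nu_0}(\beta_{\nu_0})|\ge c(h/k)^s-C(h/k)^{s+1}.$$
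The Jacobian is bounded, so $|\beta_{\nu_1}-\beta_{\nu_0}|\ge c(h/k)^s\asymp(\Delta\log n)^{-s/2}$. This proves the second bound.

**The term $n^{-s/2}$.** For $s\ge2$ this term is at most $N^{-1/2}$, so let $s<2$. Take $M=M^0+\eta\mathsf R$, where $\mathsf R$ is symmetric with zero diagonal and independent uniform signs. The mixture law of $A$ is exactly its law under $M^0$.

Write $T=\bar T+E$, with $\bar T=\bar M^0/n$ and $E=(\eta\mathsf R-I)/n$. By (S2), $\|E\|_{\rm op}=O_p(n^{-1/2})$. The range of $\bar T$ consists of the vectors that are constant on groups; let $\Pi$ project onto it. The resolvent expansion of the spectral projection shows that the rank-three truncation of $T$ is
$$\bar T+\Pi E+E\Pi-\Pi E\Pi+O(\|E\|_{\rm op}^2).$$
The remainder has bounded rank, so this estimate also holds in Frobenius norm.

Let $\varrho_{ij}$ be the average of row $i$ of $\mathsf R$ over the group of $j$, plus the average of row $j$ over the group of $i$. Then, in root mean square over dyads,
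$$m^{(2)}_{ij}=\bar M_{ij}^0+\eta\varrho_{ij}+O_p(1/n).$$
Also $\max|\varrho_{ij}|=o_p(1)$, and the overall averages of $\mathsf R$ and $\varrho$ are $O_p(1/n)$. Since $\chi$ is Lipschitz, the intercept coordinate of $\Psi(\beta^*)$ equals
$$-2\kappa\eta^s\,n^{-2}\sum_{i\in I_0,\ j\in I_+}(-\varrho_{ij})_+^s+O_p(1/n).$$

By the central limit theorem and the law of large numbers, with probability tending to one, a fixed positive fraction of the rows $i\in I_0$ have average at most $-n^{-1/2}$ over $I_+$. Likewise, at least a third of the rows $j\in I_+$ have nonpositive average over $I_0$. The display is then at most $-cn^{-s/2}$.

By (S17), $|\beta^\circ(M)-\beta^*|\ge cn^{-s/2}$, whereas $|\beta^\circ(M^0)-\beta^*|=O(1/n)$. This proves the third bound. For each $n$, use the largest of the three terms; Theorem 1(b) follows. ∎

## S6 Thresholds (Corollary 3)

By Theorem 1, the dyadic rate is attainable exactly when $\sqrt N\,r_n$ is bounded. We have
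$$N(\Delta\log n)^{-s}=\frac{n}{\Delta^{s-1}(\log n)^s}.$$
If $s<2$, this is at least $n^{2-s}/(\log n)^s$, which diverges. For $s=1$ and $\rho\le1/\log n$, it follows that $r_n\asymp(\Delta\log n)^{-1/2}$. This proves (a).

If $s\ge2$, then $Nn^{-s}\le\rho\to0$. So the display alone determines the threshold, which proves (b).

For (c), choose $\varsigma\in(1,1+\eta/2)$. Convolve the hard clip with an even Gevrey probability density of order $\varsigma$ supported in $[-\eta/2,\eta/2]$. The result is a Gevrey clip that agrees with the hard clip near every oracle agent value. Hence $\beta^\circ$, $\psi_e$ and the conditions of Assumption 3 are unchanged. Taking $\zeta$ Gevrey of the same order, Theorem 2 applies under condition (ii). ∎
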